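# Sample-Optimal Distinct Values Estimation for Power Law Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A query optimizer needs the number $D$ of distinct values in a column, and can often afford to read only a sample. For Zipfian data of known skew $\theta$, Motwani and Vassilvitskii approximate $D$ from about $1/p_D$ samples, where $p_D\le 1/D$ is the probability of the rarest value. We determine the sample complexity of this problem up to constant factors, for every skew, accuracy and confidence, down to exact counting. At fixed accuracy and confidence it is polynomially smaller than $1/p_D$ for every $\theta$. For Zipf's original law, $\theta=1$, it is $\Theta(\log^3 D/\log\log D)$, where the earlier bound was $O(D\log D)$. The upper and lower bounds come from one formula, valid for all weights that satisfy a doubling condition. When the skew is unknown, we determine the complexity at fixed accuracy up to logarithmic factors. Not knowing $\theta$ costs a polynomial factor exactly when $\theta<1/2$.

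## 1 Introduction

The cost of a query plan depends on how many distinct values its columns contain. Tables are often too large to scan, so this number has to be inferred from randomly chosen rows.

Without assumptions the task is hard. Charikar, Chaudhuri, Motwani and Narasayya [6] showed that a small multiplicative error requires a constant fraction of the table in the worst case. If every nonzero probability is at least $1/n$ and an additive error proportional to $n$ is acceptable, then order $n/\log n$ samples are necessary and sufficient, by work of Valiant and Valiant [17] and Wu and Yang [18].

Far fewer samples suffice for uniform data. Counting repeats gives relative error $\epsilon$ with probability $1-\delta$ from $O(\sqrt{DQ}+Q)$ samples, where $Q=\epsilon^{-2}\ln(1/\delta)$ [5], and $\Omega(\sqrt D)$ samples are necessary [15]. Collision counts also estimate power sums of arbitrary distributions [1, 16].

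Real columns are often closer to a power law. Motwani and Vassilvitskii [13] used this assumption to obtain guarantees that do not depend on the size of the table. Later statistical work fits a finite Zipf law by likelihood [12], estimates the skew of an infinite one [7], and predicts future discoveries under power law tails [10]. We know of no earlier matching bounds for estimating $D$ at any positive skew.

### 1.1 Our Results

We keep the model of [13], and show that its estimator is sample-optimal once it is analyzed at the right sample size. For fixed accuracy and confidence the orders of growth are as follows.

| Skew | Samples used in [13] | Necessary and sufficient |
|---|---|---|
| $0\le\theta<1/2$ | $D$ | $\sqrt D$ |
| $\theta=1/2$ | $D$ | $\sqrt{D/\log D}$ |
| $1/2<\theta<1$ | $D$ | $D^{1-\theta}$ |
| $\theta=1$ | $D\log D$ | $\log^3D/\log\log D$ |
| $\theta>1$ | $D^\theta$ | $D^{2\theta(\theta-1)/(2\theta-1)}$ |

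At $\theta=1.6$, the skew of the packet trace studied in [13], the exponent falls from $1.6$ to $48/55\approx0.87$.

Our main result is also tight in $\epsilon$ and $\delta$. Let $\eta=\lceil\epsilon D\rceil p_D$ and $s(r)=\sum_i p_ie^{-rp_i}$. The sample complexity has the order of the solution $r$ of

$$r\eta\,\min\Big\{1,\ \eta\,\frac{1-s(r)}{s(r)}\Big\}=\ln\frac1\delta .$$

The lower bound holds for every estimator, adaptive or not, even if it is told that the answer is one of two given numbers. In particular, exact counting takes $\Theta(\ln(D/\delta)/p_D)$ samples. The lower bound in [13] concerned the uniform family and lost a factor $\log\log D$.

We also remove the assumption that $\theta$ is known. The optimal exponent of $D$ is unchanged for $\theta\ge1/2$, and becomes $\min(2/3,1-\theta)$ for $\theta<1/2$.

Sections 2 and 3 give the model and the earlier guarantees. Section 4 proves the upper bound and Section 5 the lower bound. Section 6 evaluates them for Zipfian data, and Section 7 treats unknown skew.

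## 2 Preliminaries

Fix known weights $w_1\ge w_2\ge\cdots>0$, and let $N_d=\sum_{i\le d}w_i$. The distribution $\mathcal P_d$ gives probability $w_i/N_d$ to the value of rank $i\le d$. The Zipfian distribution $Z_{d,\theta}$ has $w_i=i^{-\theta}$.

Samples are independent draws from $\mathcal P_D$, where $D\ge2$ is unknown. We write $p_i=w_i/N_D$. The values have arbitrary distinct names, and an estimator must work for every naming. The *ratio error* of an estimate $\widehat D$ is $\max(\widehat D/D,D/\widehat D)$. We want it to be at most $1+\epsilon$ with probability at least $1-\delta$, where $0<\epsilon,\delta\le1/3$. Put $L=\ln(1/\delta)>1$.

**DEFINITION 2.1.** *The family is* $\kappa$-doubling *if $w_i\le\kappa w_{2i}$ for all $i$.*

Zipfian weights, and the Zipf–Mandelbrot weights $(i+b)^{-\theta}$ with $b\ge0$, are $2^\theta$-doubling. All families below are $\kappa$-doubling. The positive constants $c,C$, and those hidden in $\lesssim,\gtrsim,\asymp$, depend only on $\kappa$ unless we say otherwise. For Zipfian families we take $\kappa=2^\theta$.

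For real $r>0$, put $\mu_i=rp_i$ and $x=\mu_D$, and define

$$B=rs(r)=\sum_i\mu_ie^{-\mu_i},\qquad A=r-B=\sum_i\mu_i(1-e^{-\mu_i})\asymp\sum_i\min(\mu_i,\mu_i^2).$$

In a sample of Poisson size with mean $r$, the expected number of values seen exactly once is $B$, and the expected number of remaining draws is $A$. For an integer $1\le k\le D$ let

$$\eta=kp_D\le 1,\qquad J(r)=\frac{r\eta^2A}{B},\qquad I(r)=\min\{r\eta,J(r)\}.$$

For $\lambda\ge1$ we have $s(\lambda r)\le e^{-(\lambda-1)x}s(r)$, and therefore

$$J(\lambda r)\ge\lambda e^{(\lambda-1)x}J(r),\qquad I(\lambda r)\ge\lambda I(r).\tag{1}$$

Unless stated otherwise, $k=\lceil\epsilon D\rceil$. Define $R=R(D,\epsilon,\delta)$ as the unique solution of $I(R)=L$.

Let $M=\kappa\max(1,x)$. The *head* consists of the ranks $1,\dots,m$ with $\mu_i>M$, and the *tail* consists of the ranks $m<i\le D$. For $a\ge1$ put $\sigma_a=\sum_{m<i\le D}\mu_i^a/a!$.

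**LEMMA 2.1.** *We have $\sigma_1\ge Dx/2$ and $e^{-M}\sigma_1\le B\le2\sigma_1$.*

*Proof.* A rank $i\ge D/2$ has $\mu_i\le\kappa x\le M$, so $m<D/2$. This gives the first claim. The tail contributes between $e^{-M}\sigma_1$ and $\sigma_1$ to $B$, and the head contributes at most $m$. Each rank in $(m,2m]$ has $\mu_i\ge\mu_m/\kappa>1$, so $m\le\sigma_1$. ∎

## 3 Estimators

We seek an estimator whose sample size is the smallest possible for each $D$, $\epsilon$ and $\delta$. The guarantee we improve is the following.

**THEOREM 3.1.** ([13, Theorem 5.1]) *For $Z_{D,\theta}$ with known $\theta$, a sample of size $(1+2\epsilon)^{1+\theta}/p_D$ gives ratio error below $1+\epsilon$, except with probability $2\exp(-\Omega(\epsilon^2D))$.*

We do not use this theorem. It corresponds to the case $x\asymp1$ of Theorem 4.1, where $I\asymp k^2/D$. The general results of [17, 18], applied with $n=1/p_D$, save at most a logarithmic factor over it. For $\theta<1$ and fixed accuracy, the correct power of $D$ can also be reached by inverting a collision estimate [1], and we claim no novelty for that observation.

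## 4 Approximate Algorithm

Let $r\ge2$ be an integer. Let $K$ be the number of distinct values among $r$ samples, and let

$$f(d)=\sum_{i\le d}\big(1-(1-w_i/N_d)^r\big)$$

be its expectation under $\mathcal P_d$. The estimator of [13] solves $f(\widehat D)=K$. We only specify the rounding.

> **Algorithm 1.** Draw $r$ samples and compute $K$. Output the least $d\ge1$ with $K\le\frac12(f(d)+f(d+1))$, or $\infty$ if there is none.

### 4.1 Analysis

We compare the slope of $f$ with the fluctuations of $K$. When $rp_D$ is small the slope is small, but the fluctuations are small too.

**LEMMA 4.1.** *The function $f$ is strictly increasing. For $D/2\le d<2D$,*

$$f(d+1)-f(d)\ge\gamma:=\begin{cases}c\,p_DA,&x\le1,\\ c,&x>1.\end{cases}$$

*Proof.* Let $h(p)=1-(1-p)^r$. Put $q_i=w_i/N_{d+1}$, $q=q_{d+1}\le1/2$ and $\pi_i=w_i/N_d$. Since $\pi_i-q_i=q\pi_i$ and $h$ is concave,

$$f(d+1)-f(d)\ge\sum_{i\le d}\pi_i\,[\,h(q)-qh'(q_i)\,].$$

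As $q_i\ge q$, each bracket is at least

$$h(q)-qh'(q)=\Pr[\mathrm{Bin}(r,q)\ge2]\ge(1-e^{-rq/3})^2>0.$$

Here we asked for a success in each of two blocks of $\lfloor r/2\rfloor$ trials. In the stated range of $d$ we have $q\asymp p_D$, which settles the case $x>1$.

Let $x\le1$. Convexity of $h'$ gives $h(q)\ge qh'(q/2)$. Also $1-q_i\le(1-q/2)(1-q_i/2)$. So each bracket is at least

$$rq(1-q/2)^{r-1}\big(1-(1-q_i/2)^{r-1}\big)\gtrsim x\min(1,rq_i).$$

For $i\le\lceil D/2\rceil$ we have $\pi_i\ge q_i\ge p_i/2$. These ranks carry at least half of $\sum_ip_i\min(1,\mu_i)\asymp A/r$. The increment is therefore $\gtrsim xA/r=p_DA$. ∎

The first inequality below is of a known type; see Ben-Hamou, Boucheron and Ohannessian [4]. The second is stronger when most draws are singletons.

**LEMMA 4.2.** *For $t>0$, the probability that $|K-f(D)|\ge t$ is at most each of*

$$2\exp\Big(-\frac t2\ln\Big(1+\frac tB\Big)\Big)\qquad\text{and}\qquad 2\exp\big(-c\min(t,t^2/A)\big).$$

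*Proof.* The counts $Y_i\sim\mathrm{Bin}(r,p_i)$ are negatively associated [9]. Hence, for nondecreasing functions $g_i$ and any real $z$,

$$\mathbf E\,e^{z\sum_i g_i(Y_i)}\le\prod_i\mathbf E\,e^{zg_i(Y_i)}.$$

The indicator of $Y_i\ge1$ has variance at most $\mu_ie^{-\mu_i}$. Bennett's inequality and the bound $(1+u)\ln(1+u)-u\ge\frac u2\ln(1+u)$ give the first claim.

For the second, write $r-K=\sum_iU_i$ with $U_i=\max(Y_i-1,0)$. By Chernoff's method it suffices to prove

$$\ln\mathbf E\,e^{z(U_i-\mathbf EU_i)}\le Cz^2\min(\mu_i,\mu_i^2)\qquad(|z|\le1/2).$$

If $\mu_i\le1$, use $e^{zU_i}\le1+zU_i+z^2Y_i(Y_i-1)e^{Y_i}$ and $\mathbf E[Y_i(Y_i-1)e^{Y_i}]\le e^{e+1}\mu_i^2$. If $\mu_i>1$, write $U_i=Y_i-\mathbf 1\{Y_i\ge1\}$ and apply Cauchy–Schwarz. At the arguments $\pm2z$, the two terms have centered log moment generating functions at most $Cz^2\mu_i$ and $Cz^2$. ∎

**THEOREM 4.1.** *Algorithm 1 has ratio error above $1+\epsilon$ with probability at most $2\exp(-cI(r/2))$. In particular, every $r\ge CR$ gives failure probability at most $\delta$.*

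*Proof.* Let $j=\lceil\epsilon D/2\rceil$, so that $k/2\le j\le D/2$. If $|\widehat D-D|<j$, the ratio error is at most $1/(1-\epsilon/2)\le1+\epsilon$. Otherwise Lemma 4.1 gives

$$|K-f(D)|\ge(j-\tfrac12)\gamma\ge t:=k\gamma/4.$$

Suppose $x\le1$. Then $t\asymp\eta A\le A$, and $t\lesssim kx\lesssim B$ by Lemma 2.1. The larger of the two exponents in Lemma 4.2 is therefore at least a constant times

$$t^2\Big(\frac1A+\frac1B\Big)\asymp\frac{r\eta^2A}{B}=J(r)\ge I(r/2).$$

Suppose $x>1$, so that $t\asymp k$. Let $y=\min(1,\eta/s(r/2))$. Since $s(r)\le e^{-x/2}s(r/2)$,

$$\frac tB\asymp\frac{\eta}{x\,s(r)}\ge\frac{ye^{x/2}}{x}\gtrsim ye^{x/4}.$$

Concavity gives $\ln(1+cye^{x/4})\ge cyx/4$ for $c\le1$. The first exponent in Lemma 4.2 is thus $\gtrsim kxy=r\eta y\ge I(r/2)$.

The last claim follows from (1). ∎

## 5 Lower Bound

We compare $\mathcal P_D$ with $\mathcal P_{D+k}$, for any $1\le k\le D$. Passing from the first to the second redirects a few draws to new values. A redirected singleton usually remains a singleton, so it leaves no trace. We show that the other changes are hidden by the randomness of the rest of the sample.

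The *profile* of a list of counts is the vector whose $a$th entry, for $a\ge1$, is the number of counts equal to $a$. Working with profiles of Poisson samples is standard; see [14]. The *overlap* of two laws is $1-d_{TV}$, the largest probability with which a coupling makes them agree. The overlap of two sums of independent parts is at least the product of the overlaps of the parts.

Call the ranks $i\le D$ *old* and the ranks $D<j\le D+k$ *new*. Fix a real $r>0$, and let

$$\alpha=1-N_D/N_{D+k}\le\min(\eta,1/2),\qquad\mu_i'=rw_i/N_{D+k}.$$

Old ranks have $\mu'_i=(1-\alpha)\mu_i$. New ranks have $\mu_j'\le x$, and these means sum to $\alpha r$. Let $(Y_i)_{i\le D}$ and $(Y_i')_{i\le D+k}$ each consist of independent Poisson variables, with means $\mu_i$ and $\mu_i'$. Let $\omega$ be the overlap of their profiles, and write $J=J(r)$.

### 5.1 Analysis

We first bound the probability that no redirection leaves a trace.

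**LEMMA 5.1.** $\omega\ge e^{-3\eta A}$.

*Proof.* Take the old $Y_i'$ together with variables $Z_{ij}\sim\mathrm{Poi}(\mu_i\mu_j'/r)$, for old $i$ and new $j$, all independent. Put $Z_i=\sum_jZ_{ij}$, $Y_i=Y_i'+Z_i$ and $Y_j'=\sum_iZ_{ij}$. This is a coupling. The profiles agree if all of the following events occur:

$$\mathcal E_i=\{Z_i=0\text{ or }Y_i\le1\}\quad(i\text{ old}),\qquad\mathcal E_j=\{Y_j'\le1\}\quad(j\text{ new}).$$

These are decreasing events in independent variables. By Harris's inequality [11], the probability of their intersection is at least the product of their probabilities.

Let $y=\alpha\mu_ie^{-\mu_i}$. Using $\ln(1+y)\ge y-y^2$ and $y^2\le\alpha\mu_i(1-e^{-\mu_i})$, we get

$$\Pr[\mathcal E_i]=e^{-\alpha\mu_i}+y\ge e^{-\alpha\mu_i}(1+y)\ge\exp\big(-2\alpha\mu_i(1-e^{-\mu_i})\big).$$

For $\nu=\mu'_j$,

$$\Pr[\mathcal E_j]=(1+\nu)e^{-\nu}\ge e^{-\nu^2/(1+\nu)}\ge e^{-\nu(1-e^{-x})}.$$

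Multiply these bounds and use $r(1-e^{-x})\le A$. ∎

The next lemma says that a profile hides small shifts. It uses two classical devices: extracting Bernoulli parts [8], and smoothing by an independent sum [3]. Let $e_a$ be the $a$th unit vector.

**LEMMA 5.2.** *Let $\Psi$ be the profile of independent Poisson counts with means $\lambda_i\le M$, and let $v_a=\sum_i\lambda_i^a/a!$. Then*

$$d_{TV}(\Psi,\Psi+e_a)\le e^M/\sqrt{2v_a}.$$

*If a pair of profiles $(V,V')$ is independent of $\Psi$, then*

$$d_{TV}(\Psi+V,\Psi+V')\le\sum_a d_{TV}(\Psi,\Psi+e_a)\,\mathbf E|V_a-V_a'|.$$

*Proof.* Count $i$ takes each of the values $0$ and $a$ with probability at least $\rho_i=e^{-2\lambda_i}\lambda_i^a/a!$. We may therefore generate it, with probability $2\rho_i$, by a fair coin that chooses between $0$ and $a$. Condition on which counts use coins, say $n$ of them, and on all other counts. Then $\Psi$ is a fixed vector plus $\mathrm{Bin}(n,1/2)\,e_a$. Its distance from its shift is the largest binomial probability, which is at most $(n+1)^{-1/2}$. Finally,

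$$\mathbf E\frac1{n+1}=\int_0^1\mathbf E\,u^n\,du\le\int_0^1e^{-(1-u)\mathbf En}\,du\le\frac1{\mathbf En}\le\frac{e^{2M}}{2v_a}.$$

Jensen's inequality gives the first claim. For the second, condition on $(V,V')$ and move one unit at a time. ∎

**LEMMA 5.3.** *Let $S$ be a set of tail ranks and $T$ a set of new ranks. The profile $V$ of $(Y_i)_{i\in S}$ and the profile $V'$ of $(Y'_i)_{i\in S\cup T}$ can be coupled so that $d_a=\mathbf E|V_a-V'_a|$ satisfies*

$$d_a\le\frac{\alpha(a+M)\sum_{S}\mu_i^a+|T|x^a}{a!}\quad(a\ge2),\qquad d_1\le b+\sum_{a\ge2}a\,d_a,$$

*where $b=|\alpha\sum_S\mu_i-\sum_T\mu_j'|$.*

*Proof.* For $i\in S$ write $Y_i=Y_i'+Z_i$ with $Z_i\sim\mathrm{Poi}(\alpha\mu_i)$. Independently of $(Y'_i)_{i\in S}$, couple the vectors $(Z_i)_{i\in S}$ and $(Y_j')_{j\in T}$ so that the Poisson total with the larger mean is never the smaller one. The expected absolute difference of the totals is then $b$.

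Let $a\ge2$. An old rank changes entry $a$ only if $Z_i\ge1$ and one of $Y_i,Y_i'$ equals $a$. These two cases have probabilities at most $a\alpha\mu_i^a/a!$ and $\alpha\mu_i^{a+1}/a!$. A new rank contributes with probability at most $x^a/a!$. This bounds $d_a$. The bound on $d_1$ follows from

$$\sum_{a\ge1}a(V_a-V_a')=\sum_SZ_i-\sum_TY_j'.\qquad∎$$

To reach small failure probabilities, we split the ranks into independent groups, each with overlap at least $1/2$. Each group has two halves, and each half hides the changes in the other.

**LEMMA 5.4.** $\omega\ge\frac14\exp(-e^{CM}J)$.

*Proof.* Put $\zeta=kx/\sigma_1=\eta r/\sigma_1\ge\eta$. Since $x\le\mu_i\le M$ on the tail and $M\ge1$, for $a\ge2$ we have

$$kx^a/a!\le\zeta\sigma_a,\qquad\sigma_a\le e^M\sigma_1,\qquad\sigma_a\le2\sigma_2M^a/a!.\tag{2}$$

On the tail, $\mu_i\le2M(1-e^{-\mu_i})$. The $\mu_i$-weighted average of $1-e^{-\mu_i}$ over the tail is at most its average over all old ranks, which is $A/r$. Thus $\sigma_2\le M\sigma_1A/r$. Together with $B\le2\sigma_1$ this gives

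$$\zeta\eta A\le2J,\qquad\eta^2A^2/\sigma_1\le2J,\qquad\zeta^2\sigma_2\le2MJ.\tag{3}$$

Head means exceed $1$, so their sum satisfies $r-\sigma_1\le2A$.

Let $\Lambda=e^{C_0M}$, with $C_0$ chosen below, and let $G=\lceil\Lambda^2J\rceil$. If $\zeta>\Lambda^{-2}$, then $\eta A\le2\Lambda^2J$ by (3). If $G>k$, then $\eta A\le kx\le M\Lambda^2J$. In both cases Lemma 5.1 finishes the proof. So assume $\zeta\le\Lambda^{-2}$ and $G\le k$.

*The classes.* Split the ranks $m<i\le D+k$ into residue classes modulo $H=2G$. For a nonincreasing nonnegative sequence, each class sum differs from the average class sum by at most the first term. A class with old part $S$ and new part $T$ therefore satisfies

$$\Big|\sum_S\frac{\mu_i^a}{a!}-\frac{\sigma_a}H\Big|\le\frac{M^a}{a!},\qquad\Big|\sum_T\mu_j'-\frac{\alpha r}H\Big|\le x,\qquad|T|\le\frac{3k}H.$$

By (2), the quantities in Lemma 5.3 obey

$$b\le\frac{2\eta A}H+\zeta M+x,\qquad d_a\le(a+M+3)\,\zeta\Big(\frac{\sigma_a}H+\frac{M^a}{a!}\Big)\quad(a\ge2).\tag{4}$$

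Under either law, the profile $\Psi$ of a class satisfies

$$d_{TV}(\Psi,\Psi+e_a)\le t_a:=\min\big\{1,\ e^M2^{a/2}\sqrt{H/\sigma_a}\big\}.$$

Indeed, if $\sigma_a/H<2e^M$ then $t_a=1$. Otherwise $v_a\ge2^{-a}\sigma_a/(2H)$, because $\alpha\le1/2$, and Lemma 5.2 applies.

*The groups.* Pair the classes into $G$ groups. Within a group, change the law of one class at a time, with the other class serving as $\Psi$. By Lemmas 5.2 and 5.3, the two profiles of the group are at distance at most

$$2t_1b+2\sum_{a\ge2}(t_a+at_1)d_a.\tag{5}$$

We have $x^2H/\sigma_1\le2M\zeta$ and $\zeta\le1$. So (3) and (4) give

$$t_1b\le e^{CM}\big(\sqrt{J/H}+\sqrt\zeta\big).$$

By (2), $t_a+at_1\le(a+1)\min\{1,e^{2M}2^{a/2}\sqrt{H/\sigma_a}\}$. The $a$th term of the sum in (5) is therefore at most

$$(a+1)(a+M+3)\left[e^{2M}\zeta\sqrt{\frac{2\sigma_2}H}\sqrt{\frac{(2M)^a}{a!}}+\zeta\frac{M^a}{a!}\right].$$

The leading factor is at most $CM2^a$, and Cauchy–Schwarz gives $\sum_a2^a\sqrt{(2M)^a/a!}\le\sqrt2e^{8M}$. Using (3) once more, we find that (5) is at most

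$$e^{C_1M}\big(\sqrt{J/H}+\sqrt\zeta\big)\le2e^{C_1M}/\Lambda,$$

where $C_1$ does not depend on $C_0$. Take $C_0=C_1+2$. Every group then has overlap at least $1/2$.

*The head.* The Hellinger affinity of $\mathrm{Poi}(\mu)$ and $\mathrm{Poi}((1-\alpha)\mu)$ is $\exp(-\mu(1-\sqrt{1-\alpha})^2/2)\ge e^{-\alpha^2\mu/2}$. Affinities multiply, and overlap is at least half the squared affinity. So the head has overlap at least $\frac12e^{-2\eta^2A}\ge\frac12e^{-2J}$.

The head and the groups are independent. Hence $\omega\ge2^{-G-1}e^{-2J}\ge\frac14e^{-(\Lambda^2+2)J}$. ∎

**THEOREM 5.1.** *Let $D'$ be the least integer above $(1+\epsilon)^2D$. Suppose that on each of $\mathcal P_D$ and $\mathcal P_{D'}$, with probability at least $1-\delta$, an estimator halts within $n$ samples and has ratio error at most $1+\epsilon$. Then $n\ge cR(D,\epsilon,\delta)$.*

*Proof.* Apply the lemmas with $k=D'-D\le\min(D,4\lceil\epsilon D\rceil)$. Write $I'$ for the corresponding function, so that $I'\le16I$. Since $M\le\kappa(1+x)$, Lemmas 5.1 and 5.4 and (1) give a constant $\lambda$ such that

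$$\omega\ge\tfrac14e^{-I'(\lambda r)}\qquad\text{for all }r>0.\tag{6}$$

Stop the estimator after $n$ samples and compare its output with $(1+\epsilon)D$. This is a test between $D$ and $D'$ whose two error probabilities are at most $\delta$. Under a common naming the two laws of $n$ samples have overlap $(1-\alpha)^n\ge2^{-n}$. Thus $2\delta\ge2^{-n}$, and $n\gtrsim L$.

Take a Poisson number of samples, with mean $r=162(n+L)$. Except with probability $e^{-r/8}\le e^{-4L}$, there are enough to run the test on $81$ disjoint blocks. For each naming, the majority of the $81$ runs errs with probability at most $(4\delta(1-\delta))^{81/2}\le e^{-4L}$. Here we used $4\delta(1-\delta)\le\delta^{1/10}$ for $\delta\le1/3$.

Now choose the names by a uniformly random injection into a fixed set of size $D'$. Under either hypothesis, the sample is then uniform among the sequences with its profile. So the two error probabilities of any test sum to at least $\omega$, and $\omega\le4e^{-4L}$. By (1) and (6),

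$$I(16\lambda r)\ge I'(\lambda r)\ge4L-\ln16\ge L.$$

Therefore $R\le16\lambda r\lesssim n$. ∎

The upper bound matches on both inputs, because $R(D',\epsilon,\delta)\lesssim R(D,\epsilon,\delta)$. To see this, note that under $\mathcal P_{D'}$ the old probabilities lie in $[p_i/2,p_i]$ and the new ones lie in $[p_D/(2\kappa),p_D]$. Its function $\tilde s$ therefore satisfies

$$\tilde s(2\kappa^2r)\le s(r)+Dp_De^{-\kappa x}\le3s(r),\qquad1-\tilde s(2\kappa^2r)\ge\tfrac12(1-s(r)).$$

Its value of $\eta$ is smaller by a factor of at most $2\kappa$, and (1) gives the claim.

## 6 Zipfian Distributions

It remains to compute $R$. Let $k=\lceil\epsilon D\rceil$, $\ell=\ln(eD)$ and $Q=LD^2/k^2$. Thus $Q\asymp\epsilon^{-2}\ln(1/\delta)$ when $\epsilon\ge1/D$. Our main theorem for Zipfian data is the following.

**THEOREM 6.1.** *For $Z_{D,\theta}$ with known $\theta$, order $R$ samples are necessary and sufficient for ratio error $1+\epsilon$ with probability $1-\delta$. If $Q\le D$, then*

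$$R\asymp\begin{cases}\sqrt{DQ},&0\le\theta<1/2,\\[2pt] \sqrt{DQ/\ln(eD/Q)},&\theta=1/2,\\[2pt] D^{1-\theta}Q^\theta,&1/2<\theta<1,\\[2pt] Q\,\ell^2\ln(eD/Q)/\ln(Q\ell),&\theta=1,\\[2pt] (QD^{2\theta-2})^{\theta/(2\theta-1)},&\theta>1.\end{cases}$$

*If $Q\ge D$, then for this and every other doubling family,*

$$R\asymp\frac1{p_D}\Big(\ln\frac{eQ}D+\frac Lk\Big).$$

*Proof.* The first sentence restates Theorems 4.1 and 5.1.

*The case $Q\ge D$.* We have $R=\max(L/\eta,x_0/p_D)$, where $J(x_0/p_D)=L$. For $x\ge1$ we have $A\asymp r$ and $\frac12Dxe^{-\kappa x}\le B\le Dxe^{-x}$. Hence

$$(D/Q)\,xe^x\lesssim J/L\lesssim(D/Q)\,xe^{\kappa x}.$$

If $x_0\ge1$, this gives $x_0\asymp\ln(eQ/D)$. If $x_0<1$, then (1) gives $L\le x_0J(1/p_D)\lesssim x_0LD/Q$. So $x_0\asymp Q/D\asymp1$, and the same conclusion holds.

*The case $Q\le D$.* For $x\le1$ we have $\eta A\le kx\lesssim B$, so $I\asymp J$. By (1) it suffices to exhibit an $r$ with $x\le1$ and $J\asymp L=\bar\epsilon^{\,2}Q$, where $\bar\epsilon=k/D$. For $\theta>0$ write $\mu_i=(z/i)^\theta$ with $0<z\le D$. Then $r=z^\theta N_D$, and Lemma 2.1 gives $B\asymp\sum_{z/2\le i\le D}(z/i)^\theta$.

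If $\theta<1$, then $r\asymp B\asymp Dx$ and $\eta\asymp\bar\epsilon$. So we need $A\asymp Q$.

- For $\theta<1/2$ we have $A\asymp Dx^2$. Take $x=\sqrt{Q/D}$.
- For $\theta=1/2$ we have $A\asymp z\ln(eD/\max(z,1))$. Take $z=Q/\ln(eD/Q)$. The logarithm in $A$ has order $\ln(eD/Q)$; when $z<1$ this holds because $Q<\ell$.
- For $1/2<\theta<1$ and $z\ge1$ we have $A\asymp z$. Take $z=Q$.

If $\theta=1$ and $z\ge1$, then $r\asymp z\ell$, $\eta\asymp\bar\epsilon/\ell$, $A\asymp z\ln(ez)$ and $B\asymp z\ln(eD/z)$. Thus

$$J\asymp\frac{\bar\epsilon^{\,2}z\ln(ez)}{\ell\ln(eD/z)}.$$

Take $z=\min(D,z_*)$, where $z_*=Q\ell\ln(eD/Q)/\ln(Q\ell)$. Since $Q\ell/\ln(Q\ell)\le z_*\lesssim Q\ell^2$, we have $z_*\ge1$ and $\ln(ez_*)\asymp\ln(Q\ell)$. If $Q\le\sqrt D$, then $z_*\lesssim\sqrt D\,\ell^2$. Otherwise $z_*\asymp Q\ln(eD/Q)\le D$. In both cases $z\asymp z_*$ and $\ln(eD/z)\asymp\ln(eD/Q)$, so $J\asymp L$.

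If $\theta>1$ and $z\ge1$, then $r\asymp A\asymp z^\theta$, $B\asymp z$ and $\eta\asymp\bar\epsilon D^{1-\theta}$. So $J\asymp\bar\epsilon^{\,2}D^{2-2\theta}z^{2\theta-1}$. Take $z=(QD^{2\theta-2})^{1/(2\theta-1)}\in[1,D]$. ∎

Taking $\epsilon=1/(3D)$ gives $k=1$ and $D'=D+1$.

**COROLLARY 6.1.** *For every doubling family, $\Theta(\ln(D/\delta)/p_D)$ samples are necessary and sufficient to find $D$ exactly with probability $1-\delta$. This holds even if the answer is known to be $D$ or $D+1$.*

So for exact counting, no method improves on waiting for every value to appear by more than a constant factor.

## 7 Unknown Skew

The experiments in [13] estimate $\theta$ from the sample, but the analysis there assumes it is known. We now cover the unknown case. In this section $\theta$ and $\epsilon$ are fixed, constants may depend on both, and $D\to\infty$. Define

$$\beta(\theta)=\begin{cases}\min(2/3,1-\theta),&\theta\le1,\\ 2\theta(\theta-1)/(2\theta-1),&\theta>1.\end{cases}$$

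Let $F_a=\sum_ip_i^a$. Comparing sums with integrals gives

$$DF_2\to g_2(\theta):=1+\frac{\theta^2}{1-2\theta}\quad(\theta<\tfrac12),\qquad\frac{F_3}{F_2^2}\to g_3(\theta):=1+\frac{\theta^2}{(1-\theta)(1-3\theta)}\quad(\theta<\tfrac13).\tag{7}$$

Both functions increase continuously and strictly from $1$ to $\infty$ on their domains. Let $\widehat F_a$ be the fraction of $a$-element sets of draws whose values all coincide. This is the usual collision estimator [1].

> **Algorithm 2.** Draw $r$ samples, and let $Y_{(1)}\ge Y_{(2)}$ be the two largest counts.
> 1. If $Y_{(1)}\ge\ln^4r$, set $\widehat\theta=\log_2(Y_{(1)}/Y_{(2)})$ and apply Algorithm 1 to the same sample with skew $\widehat\theta$.
> 2. Otherwise set $\widehat\theta=g_3^{-1}(\max(1,\widehat F_3/\widehat F_2^2))$ and output $g_2(\widehat\theta)/\widehat F_2$.
>
> If a denominator vanishes, output $1$.

### 7.1 Analysis

**THEOREM 7.1.** *For every $\theta\ge0$, if $r\ge D^{\beta(\theta)}\ln^7D$, then the output of Algorithm 2 satisfies $\widehat D/D\to1$ in probability.*

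*Proof.* By Bernstein's inequality and a union bound, with probability $1-o(1)$,

$$\max_i|Y_i-\mu_i|\lesssim\sqrt{\mu_1\ln D}+\ln D.$$

We work on this event. Sorting the counts does not increase the left side.

If $\theta\ge1/3$, then $N_D\lesssim D^{\beta(\theta)}\ln D$. Hence $\mu_1\gtrsim\ln^6D$ and $\mu_1/\ln^4r\to\infty$, and the first branch is taken. If $\theta<1/3$ and the first branch is taken, then $\mu_1\gtrsim\ln^4D$.

*First branch.* Since $\mu_2=2^{-\theta}\mu_1$, the error $\Delta=|\widehat\theta-\theta|$ is $O(\sqrt{\ln D/\mu_1})$. So $\Delta\ln D\to0$, and $\Delta\ln^2D\to0$ if $\theta=1$. At every skew between $\theta$ and $\widehat\theta$, the probabilities are $(1+o(1))p_i$, uniformly in $i$. Lemma 4.1, with $\kappa=2^{\theta+1}$, shows that the function $\widehat f$ used by the algorithm has increments $\gtrsim\gamma$ for $D/2\le d<2D$. As in Theorem 4.1, it suffices to show that $|K-\widehat f(D)|=o(k\gamma)$ in probability.

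Theorem 6.1 and (1) give $I(r/2)\to\infty$. The proof of Theorem 4.1, with $t$ any fixed multiple of $k\gamma$, then gives $|K-f(D)|=o(k\gamma)$ in probability.

It remains to compare $\widehat f(D)$ with $f(D)$. The derivatives $\dot p_i$ with respect to the skew satisfy $|\dot p_i|\le p_i\ln D$ and $\sum_i\dot p_i=0$. The derivative of $f(D)$ is

$$\sum_ir(1-p_i)^{r-1}\dot p_i=-\sum_ir\big(1-(1-p_i)^{r-1}\big)\dot p_i.$$

Bounding each side gives

$$|\widehat f(D)-f(D)|\lesssim\Delta\ln D\cdot\min\Big\{\sum_i\min(1,\mu_i),\ A\Big\}.$$

This is $o(k\gamma)$ in each of three cases.

- If $x>1$, then $k\gamma\asymp D$, and the minimum is at most $D$.
- If $x\le1$ and $\theta\le1$, then $k\gamma\asymp\eta A$. Here $\eta\asymp1$ for $\theta<1$, and $\eta\asymp1/\ln D$ for $\theta=1$.
- If $x\le1$ and $\theta>1$, then $k\gamma\asymp D^{1-\theta}r\ge r^{1/(2\theta)}$. The minimum is $O(r^{1/\theta})$, so the bound is $O(r^{1/\theta-1/2}\ln^{3/2}D)$. This suffices, since $1/\theta-1/2<1/(2\theta)$ and $\beta(\theta)>0$.

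*Second branch.* Here $\theta<1/3$. For $a\in\{2,3\}$, group the pairs of $a$-element sets by the size $j$ of their intersection. Using $F_{2a-j}\le F_a^{2-j/a}$, we obtain

$$\frac{\operatorname{Var}\widehat F_a}{F_a^2}\lesssim\sum_{j=1}^a\frac{F_{2a-j}}{r^jF_a^2}\le\sum_{j=1}^a(rF_a^{1/a})^{-j}.$$

This tends to zero, because $F_a^{1/a}\ge D^{-2/3}$. Since $\widehat F_a$ is unbiased, $\widehat F_a/F_a\to1$ in probability. Now (7) and continuity finish the proof. ∎

The exponent cannot be lowered, even if the skew is known approximately.

**THEOREM 7.2.** *For all $\theta\ge0$ and $\xi>0$ there is an $\epsilon>0$ with the following property. For every large $D$ there are $D'\asymp D$ and $\theta'$ with $|\theta'-\theta|\le\xi$, such that no estimator using $r\le D^{\beta(\theta)}/\ln D$ samples has ratio error at most $1+\epsilon$ with probability $2/3$ on both $Z_{D,\theta}$ and $Z_{D',\theta'}$.*

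*Proof.* For $\theta\ge1/2$, take $\theta'=\theta$ and use Theorems 5.1 and 6.1.

Let $\theta<1/2$. Choose $\theta_0\ne\theta$ with $|\theta_0-\theta|<\xi$ and $0<\theta_0<\max(\theta,1/3)$. Put $D'=\lfloor Dg_2(\theta_0)/g_2(\theta)\rfloor$. The ratio $D'/D$ tends to a constant other than $1$. So for small $\epsilon$, no output is acceptable for both inputs.

By (7) and the intermediate value theorem, we can choose $\theta'\to\theta_0$ so that the two distributions have exactly the same $F_2$. The probabilities of $Z_{d,\vartheta}$ are at most $d^{-1}(d/i)^\vartheta$. Hence both distributions have $F_3\lesssim D^{-3\beta(\theta)}\ln D$, and $r^3F_3\to0$.

Let $W$ count the pairs of equal draws. We use the Chen–Stein bound of [2]. Suppose each indicator in a sum is independent of all those outside its neighborhood. Then the sum is within total variation distance $b_1+b_2$ of a Poisson variable with the same mean. Here $b_1$ sums the products of the means over ordered pairs of neighbors, equal or not, and $b_2$ sums the joint expectations over ordered pairs of distinct neighbors.

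Take two pairs of draws to be neighbors when they intersect. Then $b_1\le r^3F_2^2\le r^3F_3$ and $b_2\le r^3F_3$. Both laws of $W$ are therefore within $o(1)$ of $\mathrm{Poi}(\binom r2F_2)$.

With probability at least $1-r^3F_3$ no value appears three times, and then $W$ and $r$ determine the profile. So the two profile laws are at distance $o(1)$. Under random naming, as in Theorem 5.1, the error probabilities of any test sum to at least $1-o(1)$. ∎

### 7.2 Discussion

When the skew is known, the number of distinct values in the sample is as useful as the whole sample, up to a constant factor in the sample size. When it is unknown, our bounds agree only up to logarithmic factors and at fixed accuracy. The sharp dependence on $\epsilon$ and $\delta$ in that case remains open.

Like the guarantees of [13], ours assume that the data follow the stated family exactly. When $rp_D$ is small, the estimator relies on that assumption to extrapolate to values it has not seen. We have run no experiments, and we make no claim for data that are only approximately Zipfian.
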